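# Graded ring-cut facets for two-connected networks with bounded rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the polytope, assumed full-dimensional, of the edge sets that contain a two-connected spanning network in which every edge lies on a cycle of length at most $K$. Fortz and Labbé characterized the cut constraints that define facets of this polytope, and obtained partial results for ring-cut inequalities. We determine all nontrivial facets whose right-hand side is less than four times the smallest positive coefficient. They belong to one class, the graded ring-cut inequalities, which has a polynomial-time facet test. The bound four is best possible, even for unit lengths.

The members of this class whose support is a cut imply all ring-cut inequalities and can be separated in polynomial time. We also prove that separating subset inequalities is NP-complete, and that for integer lengths they are all implied by a linear system of size polynomial in the number of nodes and in $K$.

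## 1. Introduction

Given a graph with edge costs and edge lengths, and a bound $K$, the *Two-Connected Network with Bounded Rings (2CNBR) problem* asks for a cheapest spanning subgraph such that

1. no single node failure disconnects it, and
2. each of its edges lies on a cycle of length at most $K$.

The problem is due to Fortz, Labbé and Maffioli [8]. Fortz and Labbé [6] formulated it as a set covering problem by means of *subset inequalities*, and characterized the facet-defining *cut constraints* [6, Theorem 2]. They strengthened these to *ring-cut inequalities*, for which they gave necessary facet conditions and sufficient ones but no characterization, and whose separation they proved NP-hard. They left open the complexity of separating subset inequalities. Later work treats unit lengths [7] and the two-edge-connected variant [9].

Subset, cut and ring-cut inequalities have *ratio* 1, 2 and 3, where the ratio is the right-hand side divided by the smallest positive coefficient. Our main result (Theorems 1 and 2) extends the cut theorem of [6] to **all facets of ratio less than four, whatever their support**, under the same assumption of full dimension. It yields new facets and settles which ring-cut inequalities define facets. At ratio four the picture changes: every rational number in $[1/4,3/4]$ occurs as a coefficient of a facet with right-hand side 1 (Theorem 3).

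Several results on general 0/1 polytopes are close to ours. Balas and Ng [2] characterized the set covering facets with coefficients in $\{0,1,2\}$, and Sánchez-García, Sobrón and Vitoriano [13] those with coefficients in $\{0,1,2,3\}$. Our Corollary 1 is an explicit, polynomially checkable form of such a criterion. The coefficient pattern $2,3,4,6$ that we use appears in the description by Benchetrit, Fiorini, Huynh and Weltge [3] of the 0/1 sets meeting every three-dimensional face of the cube. Their result is close to Theorem 2 for ratio at most three, but does not cover ratios between three and four. Bienstock and Zuckerberg [4] and Fiorini, Huynh and Weltge [5] construct relaxations that satisfy all inequalities of bounded ratio. Their size depends on that of an explicit covering system or Boolean formula, so they do not directly give our algorithmic results.

Section 2 sets up the notation. Section 3 introduces the new inequalities and characterizes those that define facets. Section 4 shows that there are no other nontrivial facets of ratio below four, and Section 5 that this bound is sharp. Section 6 gives a polynomial separation algorithm for inequalities of bounded ratio whose support is a cut, and a pseudo-polynomial relaxation implying all subset inequalities. The appendix answers the complexity question of [6].

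## 2. Notation and associated polyhedron

Let $G=(V,E)$ be a simple graph with $n\ge3$ nodes, $m$ edges and lengths $d_e\ge0$, and let $K>0$. We write $x(F):=\sum_{e\in F}x_e$. For $\emptyset\ne W\subsetneq V$, the *cut* $\delta(W)$ is the set of edges with exactly one end in $W$.

A *ring* is a cycle of length at most $K$. For $F\subseteq E$, let $F_K$ be the union of the rings contained in $F$. The set $F$ is *feasible* if $(V,F_K)$ is two-connected, that is, if $(V,F_K)-z$ is connected for every $z\in V$. Supersets of feasible sets are feasible. Feasibility can be tested in polynomial time, with one shortest path computation per edge.

The polytope $\mathcal P_{G,K}$ is the convex hull of the incidence vectors of feasible sets. As in [6], we assume throughout that it is full-dimensional. By [6, Theorem 1], this means that $E-e$ is feasible for every $e\in E$.

A set $T\subseteq E$ is *blocking* if $E\setminus T$ is not feasible. Its *subset inequality* is $x(T)\ge1$. A set $X\subseteq T$ is a *completion* of $T$ if
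$$C_X:=(E\setminus T)\cup X$$
is feasible. If $F$ is feasible, then $F\cap T$ is a completion.

Every cut is blocking. The *ring-cut graph* of $\delta(W)$ has node set $\delta(W)$, and its edges are the two-element completions. The *cut constraint* is $x(\delta(W))\ge2$. Each independent set $S$ of the ring-cut graph gives the *ring-cut inequality*
$$x(S)+2x(\delta(W)\setminus S)\ge3. \tag{1}$$

A facet is *trivial* if it is defined by $x_e\ge0$ or $x_e\le1$. Suppose $ax\ge\alpha$ defines a nontrivial facet. For each $e$, the facet has a vertex with $x_e=0$, and raising $x_e$ to 1 shows that $a_e\ge0$. Then $\alpha>0$, as otherwise the inequality would follow from nonnegativity. We may thus take $\alpha=1$.

Let $ax\ge1$ be valid, with $a\ge0$. Its *support* $T:=\{e:a_e>0\}$ is blocking, and its *ratio* is $1/\min_{e\in T}a_e$. A completion $X$ of $T$ is *tight* if $a(X)=1$. Put
$$\mathcal H:=\{b\in\mathbb R^T: b(X)=0\text{ for every tight }X\},$$
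$$Z:=\{f\in E\setminus T: C_X-f\text{ is infeasible for every tight }X\}.$$

**Lemma 1.** *The face defined by $ax\ge1$ has dimension $m-1-\dim\mathcal H-|Z|$.*

*Proof.* Let $\mathcal X$ be the family of feasible sets $F$ with $a(F)=1$. If $F\in\mathcal X$, then $F\cap T$ is tight and $Z\subseteq F$. If $X$ is tight, then $C_X\in\mathcal X$.

We determine the vectors $b\in\mathbb R^E$ with $b(F)=0$ for all $F\in\mathcal X$. For $f\notin T\cup Z$, some tight $X$ has both $C_X$ and $C_X-f$ in $\mathcal X$, so $b_f=0$. If $b$ vanishes outside $T\cup Z$, then $b(F)=b(F\cap T)+b(Z)$ for $F\in\mathcal X$. The condition on $b$ thus says that the restriction of $b+b(Z)a$ to $T$ lies in $\mathcal H$.

These vectors form a space of dimension $|Z|+\dim\mathcal H$. The incidence vectors of $\mathcal X$ therefore span a space of dimension $m-|Z|-\dim\mathcal H$. They lie in a hyperplane that misses the origin, so their affine dimension is one less. ∎

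## 3. Graded ring-cut inequalities

We begin with an example. Take nodes $u_1,\dots,u_5,v_1,\dots,v_5$, let $W=\{u_1,\dots,u_5\}$ and $K=12$. The graph is complete on $W$ and on $V\setminus W$, and the cut $\delta(W)$ consists of
$$M=\{u_iv_j:i,j\le3\}\qquad\text{and}\qquad S=\{u_iv_j:i,j\ge4\}.$$
Edges with both ends in $\{u_1,u_2,u_3,v_1,v_2,v_3\}$ have length 3, and the others have length 4. Giving length 6 to the missing edges would produce a complete metric instance with the same rings.

All triangles inside either side of the cut are rings. Hence a set that misses at most one edge outside the cut is feasible exactly when two disjoint cut edges lie on its rings. A ring with at least four edges uses only edges of length 3. So the two-element completions are the pairs of disjoint edges of $M$. Every other completion has at least three elements, and therefore
$$2x(S)+3x(M)\ge6 \tag{2}$$
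is valid.

Consider the point with value $1/8$ on $S$, $1/6$ on $M$ and 1 elsewhere. It gives value 2 to $\delta(W)$ and at least 4 to every other cut. An independent set of the ring-cut graph of $\delta(W)$ contains at most three edges of $M$, so the point satisfies all cut constraints and all ring-cut inequalities. It violates (2), whose left-hand side is $11/2$.

The construction works for any blocking set.

**Definition 1 (Completion graph).** Let $T$ be blocking, and let $L$ be the set of $e\in T$ such that $\{e\}$ is a completion. The *completion graph* $H_T$ has node set $T\setminus L$, and $e,f$ are adjacent if $\{e,f\}$ is a completion.

If $T$ is a cut, then $L=\emptyset$ and $H_T$ is the ring-cut graph. We write $N(Y)$ for the set of nodes of $H_T$ that have a neighbour in $Y$.

**Proposition 1.** *Let $T$ be blocking, let $S$ be a possibly empty independent set of $H_T$, and let $M:=T\setminus(L\cup S\cup N(S))$. Then*
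$$2x(S)+3x(M)+4x(N(S))+6x(L)\ge6 \tag{3}$$
*is valid for $\mathcal P_{G,K}$.*

*Proof.* Let $F$ be feasible. The completion $X=F\cap T$ is nonempty. If it meets $L$ or has at least three elements, (3) holds. Otherwise $X$ is an edge of $H_T$. If one end is in $S$, the other is in $N(S)$ and the left-hand side is 6. If neither end is in $S$, each contributes at least 3. ∎

We call (3) a *graded ring-cut inequality*. The tight completions for it are:

- the singletons in $L$;
- the edges of $H_T$ inside $M$;
- the edges of $H_T$ between $S$ and $N(S)$;
- the three-element completions contained in $S$.

Consider the bipartite graph on $S\cup N(S)$ formed by the edges of $H_T$ between $S$ and $N(S)$. Let $\Gamma_1,\dots,\Gamma_k$ be the node sets of its components, isolated nodes included. The *triple matrix* $A$ has $k$ columns and one row for each three-element completion $X\subseteq S$, with entries $A_{X,j}:=|X\cap\Gamma_j|$.

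**Theorem 1.** *Inequality (3) defines a facet of $\mathcal P_{G,K}$ if and only if*

1. *every component of the subgraph of $H_T$ induced by $M$ contains an odd cycle;*
2. *the triple matrix has rank $k$;*
3. *for every $f\in E\setminus T$, there is a tight completion $X$ such that $C_X-f$ is feasible.*

*More precisely, if that induced subgraph has $\sigma$ bipartite components, the face has dimension*
$$m-1-\sigma-(k-\operatorname{rank}A)-|Z|.$$
*The three conditions can be tested in polynomial time.*

*Proof.* We compute $\mathcal H$. Its equations split into three systems on disjoint sets of variables.

1. *On $L$.* The tight singletons give $b_e=0$.

2. *On $M$.* The equations are $b_e+b_f=0$ for adjacent $e,f$. On each component, one value determines all the others by alternation of signs. This value is free if the component is bipartite, and zero otherwise. The solutions form a space of dimension $\sigma$.

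3. *On $S\cup N(S)$.* The tight pairs say that, for each $j$, the vector $b$ takes one value $\beta_j$ on $\Gamma_j\cap S$ and the value $-\beta_j$ on $\Gamma_j\cap N(S)$. The tight triples then say that $A\beta=0$. The solutions form a space of dimension $k-\operatorname{rank}A$.

Lemma 1 gives the dimension formula. The face is a facet exactly when the three nonnegative terms $\sigma$, $k-\operatorname{rank}A$ and $|Z|$ vanish, which is the content of the three conditions. Checking them takes $O(m^4)$ feasibility tests, a bipartiteness test and a rank computation. ∎

For $T=\delta(W)$ and $S=\emptyset$, this is the cut theorem [6, Theorem 2]. For $T=L$, it is the criterion for subset inequalities [6, Theorem 5]. It also closes the gap between Theorems 3 and 4 of [6], the second of which assumes $k=1$.

**Corollary 1.** *The ring-cut inequality (1) defines a facet if and only if $S$ is a maximal independent set of the ring-cut graph and conditions 2 and 3 of Theorem 1 hold for $T=\delta(W)$.*

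*Proof.* Twice (1) is the sum of (3) and $x(M)\ge0$. If some $e$ belongs to $M$, the face of (1) lies in the hyperplane $x_e=0$. It also lies in a hyperplane missing the origin, so it is not a facet. Now $M=\emptyset$ exactly when $S$ is maximal. In that case (1) and (3) are the same inequality, and Theorem 1 applies. ∎

Let us return to (2). The disjointness graph on $M$ is connected and contains a triangle. Any three edges of $S$ form a path covered by two triangular rings, so they form a completion. Hence $A$ is the $4\times4$ all-ones matrix minus the identity, which is nonsingular. Finally, each edge outside the cut is avoided by one of the rings $u_1v_1v_2u_2$ and $u_2v_2v_3u_3$, which gives condition 3. So (2) defines a facet, and it is not a subset, cut or ring-cut inequality.

## 4. Facets of ratio less than four

We now show that Theorem 1 accounts for every nontrivial facet of small ratio.

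**Theorem 2.** *The nontrivial facets of $\mathcal P_{G,K}$ of ratio less than four are exactly those defined by graded ring-cut inequalities satisfying the conditions of Theorem 1. In particular, their ratio is 1, 2 or 3.*

*Proof.* Inequality (3) has ratio 1, 2 or 3, and is not a multiple of a bound constraint. Conversely, let $ax\ge1$ define a nontrivial facet with support $T$, and suppose $a_e>1/4$ for all $e\in T$. By Lemma 1, $\mathcal H=\{0\}$. Every $e\in T$ thus belongs to a tight completion, since otherwise its unit vector would lie in $\mathcal H$. In particular, $a_e\le1$.

1. *The coefficients belong to $\{1/3,1/2,2/3,1\}$.*

   For $e\in T$, define
   $$a'_e:=\begin{cases}1/3&\text{if }a_e<1/2,\\ 1/2&\text{if }a_e=1/2,\\ 2/3&\text{if }1/2<a_e<1,\\ 1&\text{if }a_e=1.\end{cases}$$
   A tight completion $X$ has at most three elements. If it has one, its coefficient is 1. If it has two, either both coefficients equal $1/2$, or one is below $1/2$ and the other is strictly between $1/2$ and 1. If it has three, each coefficient is less than $1-\frac14-\frac14=\frac12$.

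   In every case $a'(X)=1$. Hence $a-a'\in\mathcal H$, and $a=a'$ on $T$.

2. *The inequality has the form (3).*

   If $e\in L$, validity gives $a_e=1$. If $a_e=1$, a tight completion containing $e$ must be $\{e\}$, so $e\in L$.

   Let $S:=\{e:a_e=1/3\}$. By validity, $S$ is independent in $H_T$ and every element of $N(S)$ has coefficient $2/3$. Conversely, an element with coefficient $2/3$ lies in a tight completion, which must pair it with an element of $S$. So it belongs to $N(S)$. The remaining elements of $T$ have coefficient $1/2$.

Multiplying by 6 gives (3), and the conditions of Theorem 1 hold because the inequality defines a facet. ∎

## 5. Facets of ratio four or more

All edges in this section have unit length. We first describe a construction that reduces feasibility to a local condition.

Let $K\ge3$ be an integer, $G_0=(V_0,E_0)$ a graph, and $J\subsetneq V_0$ an independent set. Add a new triangle $\Delta$. For each $y\in V_0\setminus J$, add new triangles $\Delta^y_1,\dots,\Delta^y_{K-1}$, and put $\Delta^y_0:=\{y\}$ and $\Delta^y_K:=\Delta$. Join every node of $\Delta^y_i$ to every node of $\Delta^y_{i+1}$, for $0\le i<K$. Let $B$ be the set of new edges. We call the resulting graph $G$ the *anchoring of $G_0$ with free nodes $J$*.

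**Lemma 2.** *Let $F$ be an edge set of $G$ with $|B\setminus F|\le1$. Then $F$ is feasible if and only if every free node lies on a ring contained in $F\cap E_0$.*

*Proof.* A path in $B$ between distinct nodes of $V_0$ has at least $2K$ edges. Hence a ring that uses an edge of $E_0$ lies in $E_0$. This proves necessity.

The graph $(V\setminus J,B)$ is built from cliques with at least four nodes, each sharing three nodes with an earlier one. It is therefore three-connected. After the deletion of one edge, it is still two-connected and each remaining edge lies in a triangle. A free node on a ring has two neighbours in $(V,F_K)$, both outside $J$. Adding such nodes preserves two-connectivity. ∎

**Proposition 2.** *Let $\mathcal F$ be a family of subsets of a finite nonempty set $I$, closed under supersets. Assume that $I-i\in\mathcal F$ for all $i\in I$, and that all members of $\mathcal F$ have at least two elements. Let $c$ be the number of maximal subsets of $I$ not in $\mathcal F$.*

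*For $K=3$ and for $K=7$, there are a graph with $O(c|I|)$ edges and a blocking set $T$, identified with $I$, such that*

1. *$\mathcal P_{G,K}$ is full-dimensional and the completions of $T$ are the members of $\mathcal F$;*
2. *a valid inequality $ax\ge1$ with $a\ge0$ and support $T$ defines a facet if and only if $\mathcal H=\{0\}$.*

*For $K=7$, the set $T$ is a cut.*

*Proof.* Let $Y$ range over the maximal non-members. Then $X\in\mathcal F$ if and only if $X\not\subseteq Y$ for all $Y$. We build a graph $G_0$ in which each edge has an *index* in $I$, and let $G$ be its anchoring.

*Case $K=3$.* Take disjoint edges $v_iv'_i$ for $i\in I$; they form $T$. For each $Y$, add a free node $u_Y$ adjacent to $v_i$ and $v'_i$ for all $i\notin Y$. Edges incident to $v_i$ or $v'_i$ have index $i$. The rings of $G_0$ are the triangles $u_Yv_iv'_i$ with $i\notin Y$.

*Case $K=7$.* Take a free node $w$ and edges $wv_i$ for $i\in I$; they form $T=\delta(\{w\})$. For each $Y$, add a free node $u_Y$. Join it to each $v_i$ by a new path, with two edges if $i\notin Y$ and three edges if $i\in Y$. The edge $wv_i$ and these paths to $v_i$ have index $i$.

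Here $G_0$ is a subdivided complete bipartite graph with the free nodes on one side, so every cycle contains at least two free nodes. A cycle through two of the nodes $u_Y$ has at least eight edges. The rings of $G_0$ are therefore the cycles through $w,v_i,u_Y,v_j$ that have no other free node and for which $i\ne j$ and $\{i,j\}\not\subseteq Y$.

In both cases, Lemma 2 shows that $C_X$ is feasible exactly when $X\in\mathcal F$. Moreover, a ring of $G_0$ that uses an edge of index $i$ also uses the edge $i\in T$. By Lemma 2 again,

> (∗) if $X\in\mathcal F$, then $C_X-f$ is feasible for every $f\in B$ and for every $f\in E_0$ whose index is not in $X$.

Applying (∗) to the sets $I-i$ proves full dimension.

By Lemma 1, it remains to show that $\mathcal H=\{0\}$ implies $Z=\emptyset$. If some $i$ belonged to every tight completion, the $i$-th unit vector minus $a$ would be a nonzero element of $\mathcal H$. So each $i$ is avoided by a tight completion, and (∗) gives $Z=\emptyset$. ∎

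This shows that the rank condition of Theorem 1 cannot be read off the ring-cut graph. Let $|I|\ge5$, and let $\mathcal F$ consist of an arbitrary family of triples and all sets with at least four elements. For $K=7$, the ring-cut graph of $T$ has no edges. The ring-cut inequality $x(T)\ge3$ defines a facet exactly when the incidence matrix of the chosen triples has rank $|I|$.

**Theorem 3.** *Both statements below hold for unit lengths and $K=3$. They also hold for unit lengths and $K=7$, with facets whose support is a cut.*

1. *Let $\rho\ge4$ be rational, and let $\Theta$ be a finite set of rationals in $[1/\rho,\,1-1/\rho]$. Some instance has a facet $ax\ge1$ of ratio $\rho$ in which every element of $\Theta$ occurs as a coefficient.*
2. *For every integer $h\ge1$, some instance with $O(h^4)$ edges has a facet of ratio 4 whose right-hand side, in coprime integer form, is $2^{h+2}$.*

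*Proof.* Let $g\ge1$ and $D\ge4g$ be integers. Let $\Omega\subseteq\{g,\dots,D-g\}$ contain $g$ and be closed under $j\mapsto D-j$. Let $I$ consist of three items of weight $j$ for each $j\in\Omega$, and let $\mathcal F$ be the family of sets of weight at least $D$.

Proposition 2 applies to $\mathcal F$. If $a_i$ is the weight of $i$ divided by $D$, then $ax\ge1$ is valid and has ratio $D/g$. We must choose $\Omega$ so that $\mathcal H=\{0\}$.

Let $b\in\mathcal H$. Two items of weight $j$ each form a tight pair with a third item of weight $D-j$, so $b$ takes the same value $\beta(j)$ on both. The values of $\beta$ sum to zero on every pair or triple of weights in $\Omega$ with total $D$, repetitions allowed.

*Statement 1.* Choose $D$ so that $g:=D/\rho$ and all $D\theta$, $\theta\in\Theta$, are integers. Take $\Omega=\{g,\dots,D-g\}$. For $g\le j<D-2g$, the triples
$$(j+1,\ g,\ D-g-j-1)\qquad\text{and}\qquad(j,\ g+1,\ D-g-j-1)$$
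give $\beta(j+1)-\beta(j)=\beta(g+1)-\beta(g)$. So $\beta$ is affine on $\{g,\dots,D-2g\}$, a range that contains $2g$.

The triple $(g,g,D-2g)$ and the pair $(2g,D-2g)$ give $\beta(2g)=2\beta(g)$. Hence $\beta(j)=\gamma j$ on this range, for some $\gamma$. The same triple now gives $\gamma D=0$. Since $D-2g\ge D/2$, the pairs show that $\beta$ vanishes on all of $\Omega$.

*Statement 2.* Take $g=2^h$ and $D=4g$. Let $\Omega$ consist of the numbers $g+2^i$ and $2g-2^i$ for $0\le i\le h$, and their complements to $D$. It contains $g$ and $2g$.

The pair $(2g,2g)$ and the triple $(g,g,2g)$ give $\beta(2g)=\beta(g)=0$. The triple $(g,\,g+2^i,\,2g-2^i)$ gives $\beta(2g-2^i)=-\beta(g+2^i)$. For $i<h$, the triple $(g+2^i,\,g+2^i,\,2g-2^{i+1})$ then gives
$$\beta(g+2^{i+1})=2\beta(g+2^i).$$
Thus $2^h\beta(g+1)=\beta(2g)=0$, and $\beta$ vanishes on $\Omega$.

The weights $g$ and $g+1$ are coprime, so the right-hand side in coprime form is $D=2^{h+2}$. Finally, $|I|=O(h)$ and non-members of $\mathcal F$ have at most three elements, so $c=O(h^3)$. ∎

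## 6. Algorithmic aspects

Both ring-cut inequalities [6, Theorem 7] and subset inequalities (Appendix A) are NP-hard to separate. In each case we give a stronger relaxation that is easier to handle. All data are rational.

### 6.1. Separation of inequalities whose support is a cut

We use two known facts on graphs with nonnegative edge weights and minimum cut value $\lambda>0$. For each fixed integer $r\ge2$, there are $O(n^r)$ cuts of weight at most $r\lambda/2$ (Karger and Stein [12]). Cuts can be listed by increasing weight with polynomial delay (Vazirani and Yannakakis [14]).

**Theorem 4.** *For each of the following classes, one can find in polynomial time a member violated by a given $\bar x\in[0,1]^E$, or decide that there is none:*

1. *the graded ring-cut inequalities for which $T$ is a cut;*
2. *for a fixed integer $r\ge2$, all valid inequalities $ax\ge1$, $a\ge0$, of ratio at most $r$ whose support is a cut.*

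*Proof.* Put $r=3$ for the first class. Both classes contain the cut constraints, which we check first by a minimum cut computation. We may then assume that every cut has $\bar x$-weight at least 2.

If an inequality of ratio at most $r$ with support $T$ is violated, then $\bar x(T)<r$. By the facts above, the cuts with this property can be listed in polynomial time. It suffices to treat one such cut $T$.

*First class.* We construct $H_T$. The left-hand side of (3) equals $3\bar x(T)-\varphi(S)$, where
$$\varphi(Y):=\bar x(Y)-\bar x(N(Y)).$$
Maximizing $\varphi$ over independent sets is the critical independent set problem, solved by Zhang [15] and, with weights, by Ageev [1]. We recall why it is polynomial.

For any $Y\subseteq T$, the set $S:=Y\setminus N(Y)$ is independent and $N(S)\subseteq N(Y)\setminus Y$. Hence
$$\varphi(S)\ge\bar x(Y\setminus N(Y))-\bar x(N(Y)\setminus Y)=\varphi(Y),$$
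and it is enough to maximize $\varphi$ over all subsets of $T$.

Take two copies $e',e''$ of each $e\in T$. Add arcs of capacity $\bar x_e$ from a source to $e'$ and from $e''$ to a sink. Add an arc of infinite capacity from $e'$ to $f''$ whenever $e$ and $f$ are adjacent. The cheapest source–sink cut whose source side contains exactly the first copies of $Y$ has capacity $\bar x(T)-\varphi(Y)$. One maximum flow computation therefore finds the best $Y$.

*Second class.* A vector $a\in\mathbb R^T$ gives a member of the class if and only if $a_e\ge1/r$ for all $e\in T$ and $a(X)\ge1$ for every completion $X$ with $|X|<r$. These are $O(m^{r-1})$ constraints, and we minimize $a\bar x$ subject to them by linear programming. ∎

The first class implies every ring-cut inequality, by the proof of Corollary 1. By Theorem 2, it also contains every facet of ratio less than four whose support is a cut. There is no conflict with [6, Theorem 7], since the inequality returned need not be of the form (1).

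### 6.2. A relaxation implying all subset inequalities

In this subsection, the lengths and $K$ are integers. Fix a node $z$. A *link* is a triple $\ell=(p,q,\alpha)$, where $p,q$ are distinct nodes of $V-z$ and $\alpha$ is an integer with $0\le\alpha\le K/2$. It has $m+2$ families of $p$–$q$ paths:

- the paths of length at most $\alpha$ in $G$;
- for each $e\in E$, the paths of length at most $K-\alpha$ in $G-e$;
- the paths of length at most $K-\alpha$ in $G-z$.

An edge set *carries* $\ell$ if it contains a path from each family.

**Lemma 3.**

1. *A ring through $p$ and $q$ carries $(p,q,\alpha)$, where $\alpha$ is the length of its shorter $p$–$q$ path.*
2. *If $F$ carries $(p,q,\alpha)$, then $p$ and $q$ are connected in $(V,F_K)-z$.*

*Proof.* Both $p$–$q$ paths of the ring have length at most $K-\alpha$. Each edge, and the node $z$, is avoided by at least one of them. This proves the first statement.

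Let $P\subseteq F$ belong to the first family, and let $P'\subseteq F$ belong to any other. The symmetric difference $P\triangle P'$ has even degrees and length at most $K$. It is thus a union of rings and lies in $F_K$. Choosing $P'$ to avoid a given $e\in P$ shows that $e\in F_K$, so $P\subseteq F_K$. Choosing $P'$ to avoid $z$ gives $P'\subseteq P\cup(P\triangle P')\subseteq F_K$. ∎

Let $\mathcal C_\ell$ be the cone of pairs $(\lambda,y)\in\mathbb R_+\times\mathbb R_+^E$ such that, for each family of $\ell$ separately, $\lambda$ units of flow can be sent on paths of that family within the edge capacities $y$.

This cone has a linear description, with additional variables, of size polynomial in $n$ and $K$. For each family, use the standard layered network with nodes $(v,\tau)$, $0\le\tau\le K$, and arcs $(u,\tau)\to(v,\tau+d_{uv})$ for both orientations of each allowed edge. Send $\lambda$ units from $(p,0)$ to the copies of $q$ within the length bound, with total flow at most $y_e$ on the copies of $e$. Each route in a decomposition of this flow projects to a walk that contains a path of the family.

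We now regard each link $(p,q,\alpha)$ as an arc from $p$ to $q$. Let $\Pi$ be the set of directed paths made of one or two links. For distinct $s,t\in V-z$, consider the following system in nonnegative variables $\lambda_\ell$, $y^\ell_e$ and $\mu_{e,\pi}$:
$$\lambda\text{ is an }s\text{–}t\text{ flow of value 1 on the links},\qquad(\lambda_\ell,y^\ell)\in\mathcal C_\ell\ \text{ for all }\ell, \tag{4}$$
$$y^\ell_e\le\sum_{\pi\in\Pi:\,\ell\in\pi}\mu_{e,\pi}\qquad\text{for all }\ell\text{ and }e, \tag{5}$$
$$\sum_{\pi\in\Pi}\mu_{e,\pi}\le x_e\qquad\text{for all }e. \tag{6}$$
The variables $\mu$ allow two consecutive rings to share an edge while paying for it once. Let $Q$ be the set of $x\in[0,1]^E$ for which (4)–(6) has a solution for every triple $(z,s,t)$ of distinct nodes.

**Theorem 5.** *For integer lengths and integer $K$, the polytope $Q$ is the projection of a linear system of size polynomial in $n$ and $K$. It contains $\mathcal P_{G,K}$ and satisfies every subset inequality.*

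*Proof.* The size bound follows from the construction.

1. *$Q$ contains $\mathcal P_{G,K}$.*

   Let $F$ be feasible, and fix $z,s,t$. Since $(V,F_K)-z$ is connected, there is a sequence $s=v_0,\dots,v_k=t$ in $V-z$ such that $v_{i-1}$ and $v_i$ lie on a ring $R_i\subseteq F$, for $1\le i\le k$. Choose one with $k$ minimum; its nodes are then distinct.

   Suppose $R_i$ and $R_j$ share an edge, with $j\ge i+2$. This edge has an end $u\ne z$, and $v_0,\dots,v_{i-1},u,v_j,\dots,v_k$ is a shorter sequence, a contradiction. So an edge of $\bigcup_iR_i$ lies on exactly one of the rings, or on exactly two consecutive ones.

   By Lemma 3, $R_i$ carries a link $\ell_i$ from $v_{i-1}$ to $v_i$. Set $\lambda_{\ell_i}=1$, and let $y^{\ell_i}$ be the incidence vector of $R_i$. For $e\in\bigcup_iR_i$, set $\mu_{e,\pi}=1$ for the path $\pi$ formed by the links $\ell_i$ with $e\in R_i$. Set all other variables to zero. This solves (4)–(6) for the incidence vector of $F$. Since $Q$ is convex, it contains $\mathcal P_{G,K}$.

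2. *$Q$ satisfies the subset inequalities.*

   Let $T$ be blocking and $x\in Q$. For some $z$, the graph $(V,(E\setminus T)_K)-z$ is disconnected. Let $U$ be one of its components, and choose $s\in U$ and $t\in V\setminus(U\cup\{z\})$. Take a solution of (4)–(6), and let $\Lambda$ be the set of links leaving $U$.

   By Lemma 3, $E\setminus T$ carries no $\ell\in\Lambda$. Thus $T$ meets every path of some family of $\ell$, which gives $y^\ell(T)\ge\lambda_\ell$. Two consecutive links cannot both leave $U$, so $|\pi\cap\Lambda|\le1$ for every $\pi\in\Pi$. Therefore
   $$1\le\sum_{\ell\in\Lambda}\lambda_\ell\le\sum_{\ell\in\Lambda}y^\ell(T)\le\sum_{e\in T}\sum_{\pi\in\Pi}|\pi\cap\Lambda|\,\mu_{e,\pi}\le x(T).\qquad∎$$

**Corollary 2.** *For integer lengths and integer $K$, one can optimize, in time polynomial in the input size and in $K$, over a relaxation of $\mathcal P_{G,K}$ that satisfies all subset, cut and ring-cut inequalities, and all facets of ratio less than four whose support is a cut. For unit lengths the time is polynomial.*

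*Proof.* Add the first class of Theorem 4 to the linear system of Theorem 5. The resulting polyhedron has small integer coefficients and can be separated within the stated time. Optimization reduces in polynomial time to separation for such polyhedra [11]. For unit lengths we may assume $K\le n$. ∎

## 7. Conclusion

For full-dimensional 2CNBR polytopes, one class of inequalities and one criterion describe all nontrivial facets of ratio less than four. From ratio four on, no finite list of coefficients suffices.

Two algorithmic questions remain. We do not know a polynomial-time relaxation that implies the graded ring-cut inequalities of arbitrary support. Nor do we know whether the pseudo-polynomial dependence on $K$ in Theorem 5 can be removed. The results here are theoretical, and their effect in a branch-and-cut code has not been tested.

## A. Complexity of the separation of subset inequalities

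This appendix answers the question raised in [6, Section 7.4].

**Problem 1 (SUBSET-SEP).** Given $G$, its edge lengths and $\bar x\in[0,1]^E$, is there a blocking set $T$ with $\bar x(T)<1$?

**Theorem 6.** *For every fixed integer $K\ge3$, SUBSET-SEP is NP-complete, even for unit lengths and full-dimensional $\mathcal P_{G,K}$.*

*Proof.* The set $T$ is a certificate, so the problem is in NP. We reduce from vertex cover [10]: does a graph $G'=(V',E')$ have a vertex cover with at most $k$ nodes? We may assume that $G'$ has two disjoint edges, by adding two isolated edges and increasing $k$ by 2.

Form $G_0$ by replacing each edge of $G'$ with a path of $K-2$ edges, and adding a node $w$ adjacent to all of $V'$. Let $G$ be the anchoring of $G_0$ with the single free node $w$.

A ring of $G_0$ through $w$ consists of two edges $wi,wj$ and the path replacing an edge $ij\in E'$. Two of these rings are edge-disjoint, so $\mathcal P_{G,K}$ is full-dimensional by Lemma 2. By the same lemma, a set $T\subseteq\delta(\{w\})$ is blocking if and only if $\{i:wi\in T\}$ is a vertex cover of $G'$.

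Put $\bar x_e=1/(k+1)$ on $\delta(\{w\})$ and $\bar x_e=1$ elsewhere. Then $\bar x(T)<1$ if and only if $T\subseteq\delta(\{w\})$ and $|T|\le k$. A violated subset inequality therefore exists exactly when $G'$ has a vertex cover with at most $k$ nodes. ∎
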